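# The Optimal Cost of Nonsmooth Bilevel Learning with Inexact Lower-Level Solves and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the work needed to learn regularization parameters when the lower-level problem is nonsmooth, strongly convex, and accessible through a solver that attains error $e$ at cost $e^{-\gamma}$. The loss is a smooth function of the predicted data. The observation noise may be non-Gaussian and signal-dependent, provided its Fisher information is finite. Up to logarithmic factors, an $\varepsilon$-stationary point of the original, unsmoothed objective costs $\varepsilon^{-\max\{3,\,2+\gamma\}}$ when the noise law is known. When it is unknown, the cost is $\varepsilon^{-\max\{(10+\gamma)/3,\,2+\gamma\}}$, with at most linear dependence on the number of hyperparameters. Matching lower bounds hold for all randomized algorithms that use the solver as a black box, already with $O(\log^2(1/\varepsilon))$ hyperparameters. In particular, ignorance of the noise law raises the exponent from $3$ to exactly $10/3$ for linearly convergent solvers, and leaves it at $4$ for SGD. The optimal method is a multilevel Monte Carlo scheme that learns the score of the noise during the optimization.

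**Keywords:** bilevel learning; multilevel Monte Carlo; oracle complexity; inverse problems.

## 1 Introduction

Bilevel learning selects a variational regularizer by minimizing the average loss of the reconstructions it produces. Many regularizers, total variation among them, are nonsmooth, and every reconstruction comes from an iterative solver that is stopped early. Chada, Salehi, Staudigl and Weissmann [1] address both difficulties through Gaussian smoothing in the hyperparameters and multilevel Monte Carlo (MLMC) over solver accuracies. They obtain stationary points of the smoothed objective and ask which features of the solver govern the complexity. We give matching upper and lower bounds for the unsmoothed problem.

### 1.1 Mathematical formulation

Let $\mathcal X$ be a separable Hilbert space and $A:\mathcal X\to\mathbb R^m$ a bounded linear operator. A training pair $Z=(X,D)$ satisfies $D=AX+W$, where the law of $W$ may depend on $X$. For $y\in\mathcal Y\subseteq\mathbb R^d$, the reconstruction is

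$$h(y,D)=\arg\min_{x\in\mathcal X}\Big\{F(x,y,D):=\tfrac12\|Ax-D\|^2+\mathcal S_y(x)\Big\}.\tag{LLP}$$

The learning problem is

$$\min_{y\in\mathcal Y}\ \Psi(y):=\mathbb E\big[g(Ah(y,D),X)\big].\tag{BLP}$$

This form covers reconstruction losses for denoising and for injective $A$, and prediction losses for every $A$.

We measure stationarity by
$$\mathcal M(y):=y-\Pi_{\mathcal Y}\big(y-\nabla\Psi(y)\big),$$
which equals $\nabla\Psi(y)$ if $\mathcal Y=\mathbb R^d$. A random $\widehat Y\in\mathcal Y$ is *$\varepsilon$-stationary* if $\mathbb E\|\mathcal M(\widehat Y)\|\le\varepsilon$.

A training pair costs one unit of work. A solve with tolerance $e\in(0,1]$ costs $e^{-\gamma}$, where $\gamma\ge0$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(1/\varepsilon)$.

### 1.2 Solution strategy

Symmetry of the mixed derivatives of the lower-level value function turns a derivative of $Ah$ in $y$ into a derivative in $D$. The latter can be integrated by parts against the noise density. Our method therefore needs only solver outputs and the explicit derivatives $\nabla g$ and $\nabla_y\mathcal S_y(x)$ at those outputs. It never differentiates the solver, and never differentiates the regularizer in $x$.

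**Multilevel estimators.** Level $\ell$ makes three errors of the same size $\delta_\ell=2^{-\ell}$: it perturbs the data, solves inexactly, and uses an outdated hyperparameter. The difference between two levels has two unbiased estimators. The direct one has variance $O(1)$. The one obtained by integration by parts has variance $O(\delta_\ell^2)$, but contains the score of the noise.

**Learning the score.** If the score is unknown, the first estimator supplies noisy labels for an online regression that trains the second. The score is learned only to the extent that the visited hyperparameters require. At accuracy $\varepsilon$ this takes about $\delta_\ell^2\varepsilon^{-4}$ samples at level $\ell$, against $\delta_\ell^{-1}\varepsilon^{-3}$ for the direct estimator. The two costs cross at $\delta_\ell=\varepsilon^{1/3}$.

**Main results.**

1. For a known noise law, work $\widetilde O(\varepsilon^{-\max\{3,2+\gamma\}})$ suffices, independently of $d$ (Theorem 4.1).
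2. For an unknown noise law, work $\widetilde O(\varepsilon^{-(10+\gamma)/3}+d\,\varepsilon^{-\max\{3,2+\gamma\}})$ suffices (Theorem 4.3).
3. Both exponents are optimal for every $\gamma\ge0$ (Theorem 5.1).

Thus the solver enters only through $\gamma$. No coupling between its runs is required. Table 1 compares these rates with those of [1], which cover a larger class of problems. We converted the latter to stationarity of $\Psi$ by taking their smoothing radius of order $\varepsilon$.

| Lower-level solver | $\gamma$ | From [1] | Known noise | Unknown noise |
|---|---|---|---|---|
| GD / FISTA | 0 | $\varepsilon^{-7}$ | $\varepsilon^{-3}$ | $\varepsilon^{-10/3}$ |
| Accelerated dual method for TV | 1 | not treated | $\varepsilon^{-3}$ | $\varepsilon^{-11/3}$ |
| Polyak–Ruppert SGD | 2 | $\varepsilon^{-7}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Final-iterate SGD | 2 | $\varepsilon^{-11}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |

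*Table 1. Total lower-level iterations, omitting logarithms and dimension factors.*

### 1.3 Related work

The closest works are [1], its predecessor [2], and the variance-reduced methods of [3]. All three optimize a smoothed objective. The general zeroth-order method of Kornowski and Shamir [4], combined with Proposition 2.3 below, would need $O(d\varepsilon^{-4})$ exact solves. For smooth lower levels with Hessian access, Hu et al. [5] obtain $\widetilde O(\varepsilon^{-4})$ by MLMC. With stochastic first-order access and standard smoothness, general bilevel problems require $\varepsilon^{-6}$ queries [6, 7]. The observation noise in (BLP) allows us to avoid that bound.

The regularizing effect of noise is a known idea. It underlies Stein's risk estimate [8], its Monte Carlo and gradient versions [9, 10], and randomly perturbed optimization problems [11, 12]. Our upper bounds also use MLMC [13], geometric hierarchies of solver accuracies [14], nested reference points [15], the principle of score matching [16], and the analysis of online least squares [17]. The splitting in Lemma 2.2 is the one familiar from paraproducts and Young integration.

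Our lower bound builds on chain constructions [18, 19], the biased sign vectors of Peng, Tang and Jia [20], and a sinusoidal coupling like that of Pan and Yang [7]. Low-dimensional lower bounds for single-level problems appear in [21]. The additional step here is to hide the descent directions in a noise law of bounded Fisher information.

### 1.4 Organization of the paper

Section 2 constructs the estimators and the algorithm. Section 3 reduces convergence to an error bound at each level. Sections 4 and 5 prove the upper and lower bounds. One standard proof is deferred to the appendix.

## 2 Multilevel hypergradient estimation

### 2.1 Standing assumptions and notation

All maps are assumed measurable.

**Assumption 1 (Lower level).** The set $\mathcal Y$ is closed and convex with nonempty interior. The functions $\mathcal S_y$, $y\in\mathcal Y$, are lower semicontinuous with a common nonempty domain $\mathcal C$, and $F(\cdot,y,D)$ is $\mu$-strongly convex. For $x\in\mathcal C$, the map $y\mapsto\mathcal S_y(x)$ is differentiable, and
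$$\|\nabla_y\mathcal S_y(x)-\nabla_y\mathcal S_{y'}(x')\|\le\Lambda(\|x-x'\|+\|y-y'\|).$$

**Assumption 2 (Loss).** The function $g(\cdot,X)$ is $C^1$. On $A\mathcal C$ its gradient is bounded by $\Lambda$ and $\Lambda$-Lipschitz. The objective is finite, and the initial point satisfies $\Psi(Y_0)-\inf_{\mathcal Y}\Psi\le\Lambda$.

**Assumption 3 (Noise).** Given $X$, the data have a density $\rho_X\in W^{1,1}(\mathbb R^m)$. The score $\sigma(X,D):=-\nabla\rho_X(D)/\rho_X(D)$ satisfies $\mathbb E\|\sigma\|^2\le\Lambda^2$.

**Assumption 4 (Solver).** On input $(y,D,e)$, the solver returns $\widehat h\in\mathcal C$ with $\|\widehat h-h(y,D)\|\le e$. Its output is a fixed function of the input and of fresh randomness.

Solvers with only a mean-square guarantee are treated in Section 4.3. In Sections 2–4, the constant $C$ depends only on $\Lambda,1/\mu,\|A\|$ and $m$, and does so polynomially.

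Weighted total variation denoising with nonnegative weights and box constraints satisfies Assumption 1. For bounded images, the squared loss then satisfies Assumption 2. Assumption 3 includes Gaussian, Laplace and Student noise, and any noise with an independent nondegenerate Gaussian component.

Some restriction of the loss is necessary. If $Ax=x_1$ on $\mathbb R^2$ and $\mathcal S_y(x)=\frac12x_2^2+|x_2|-yx_2$, then $h_2=\operatorname{sign}(y)(|y|-1)_+$ for all data. A loss that sees $h_2$ can inherit its kinks.

### 2.2 The hypergradient

With $\nabla_y$ taken at fixed $x$, define
$$a_y(D):=-\nabla_y\mathcal S_y(h(y,D)),\qquad b_y(D):=\nabla g(Ah(y,D),X),$$
$$\Phi(y,D):=\tfrac12\|D\|^2-\min_xF(x,y,D).$$

**Lemma 2.1 (Stability).** *The maps $h$, $a_y$ and $b_y$ are $C$-Lipschitz in $(y,D)$, and $\nabla\Phi(y,D)=(a_y(D),Ah(y,D))$.*

For maps $a:\mathbb R^m\to\mathbb R^d$ and $b:\mathbb R^m\to\mathbb R^m$, which may depend on $X$, put
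$$\mathcal B(a,b):=\mathbb E[\partial a(D)\,b(D)],$$
where $\partial a$ is the Jacobian.

**Lemma 2.2 (Integration by parts).** *Let $a,a',b,b'$ be $C$-Lipschitz. Suppose that $a-a'$ is bounded and $\|b\|_\infty,\|b'\|_\infty\le\Lambda$. Then*
$$\mathcal B(a,b)-\mathcal B(a',b')=\mathbb E\big[\partial a\,(b-b')-(a-a')\operatorname{div}b'+(a-a')\langle b',\sigma\rangle\big].\tag{2.1}$$
*In particular, this difference has norm at most $C(\|a-a'\|_\infty+\|b-b'\|_\infty)$.*

*Proof.* The left side equals $\mathbb E[\partial a\,(b-b')]+\mathbb E[\partial(a-a')\,b']$. By Assumption 3, every bounded Lipschitz vector field $f$ satisfies $\mathbb E\operatorname{div}f=\mathbb E\langle f,\sigma\rangle$. Apply this to $f=(a-a')_jb'$ for each coordinate $j$. The bound follows from $\mathbb E\|\sigma\|\le\Lambda$. ∎

**Proposition 2.3 (Smoothness).** *We have $\nabla\Psi(y)=\mathcal B(a_y,b_y)$. This gradient is bounded by $C$ and $C$-Lipschitz on $\mathcal Y$.*

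*Proof.* By Lemma 2.1, $\nabla\Phi$ is Lipschitz, so its Jacobian exists and is symmetric almost everywhere. Hence $(\partial_yAh)^\top=\partial a_y$, and
$$\nabla_y\,g(Ah(y,D),X)=\partial a_y(D)\,b_y(D)$$
for almost every $(y,D)$. Since $D$ has a conditional density, Fubini's theorem identifies $\mathcal B(a_y,b_y)$ as the weak gradient of the Lipschitz function $\Psi$ on the interior of $\mathcal Y$. This field is bounded, and it is Lipschitz by Lemmas 2.1 and 2.2. It is therefore the classical gradient and extends continuously to $\mathcal Y$. ∎

### 2.3 Two estimators for each level

Let $U$ have the $C^1$ density $\varphi(u)=\prod_i\cos^2(\pi u_i/2)$ on $[-1,1]^m$, and put $\Gamma=-\nabla\varphi/\varphi$. Then $\mathbb E\Gamma(U)=0$ and $\mathbb E\|\Gamma(U)\|^2=\pi^2m$.

Level $\ell\in\{0,\dots,L\}$ has scale $\delta_\ell=2^{-\ell}$ and an *anchor* $\bar y_\ell\in\mathcal Y$. Given $(X,D)$, draw independent copies $U,U'$. Run the solver at $\bar y_\ell$, with tolerance $\delta_\ell$, on the three data vectors
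$$D+\delta_\ell U,\qquad D+\delta_\ell U',\qquad D.$$
Substitute the outputs for $h$ in the formulas for $a_{\bar y_\ell}$ and $b_{\bar y_\ell}$. The first solve gives $\widehat a_\ell$, the second gives $\widehat b_\ell$, and the third gives $a_\ell^\circ$ and $b_\ell^\circ$. Set
$$J_\ell:=\delta_\ell^{-1}(\widehat a_\ell-a_\ell^\circ)\Gamma(U)^\top,\qquad T_\ell:=\delta_\ell^{-1}\langle\widehat b_\ell-b_\ell^\circ,\Gamma(U')\rangle,\qquad Q_\ell:=J_\ell\widehat b_\ell .$$

For $\ell\ge1$, perform this construction independently at levels $\ell$ and $\ell-1$ on the same pair $(X,D)$, and set
$$P_\ell:=J_\ell(\widehat b_\ell-\widehat b_{\ell-1})-(\widehat a_\ell-\widehat a_{\ell-1})T_{\ell-1},\qquad H_\ell:=(\widehat a_\ell-\widehat a_{\ell-1})\widehat b_{\ell-1}^\top .$$
One such sample costs $O(\delta_\ell^{-\gamma})$. Write $\mathcal B_\ell:=\mathbb EQ_\ell$, with $Q_{-1}=\mathcal B_{-1}=0$.

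**Lemma 2.4 (Level estimates).** *Suppose that $y\in\mathcal Y$ and $\|\bar y_\ell-y\|\le\delta_\ell$ for all $\ell$. Then $\|\mathcal B_\ell-\nabla\Psi(y)\|\le C\delta_\ell$ and $\mathbb E\|Q_\ell\|^2\le C$. For $\ell\ge1$,*
$$\mathcal B_\ell-\mathcal B_{\ell-1}=\mathbb E[Q_\ell-Q_{\ell-1}]=\mathbb E[P_\ell+H_\ell\sigma].\tag{2.2}$$
*Moreover, $\mathbb E\|P_\ell\|^2\le C\delta_\ell^2$, and $\|H_\ell\|\le C_H\delta_\ell$ surely, for a constant $C_H$.*

*Proof.* The errors in the anchor, the data and the solution are all $O(\delta_\ell)$. Thus $\widehat a_\ell,a_\ell^\circ$ lie within $C\delta_\ell$ of $a_y(D)$, and $\widehat b_\ell,b_\ell^\circ$ lie within $C\delta_\ell$ of $b_y(D)$. Consequently,
$$\|J_\ell\|\le C\|\Gamma(U)\|,\qquad |T_\ell|\le C\|\Gamma(U')\|.$$
Together with $\|\widehat b_\ell\|\le\Lambda$, this gives the bounds on $Q_\ell,P_\ell,H_\ell$.

Let $\bar a_\ell(D),\bar b_\ell(D)$ be the means of $\widehat a_\ell,\widehat b_\ell$ for fixed $(X,D)$. They are convolutions of locally bounded functions with a rescaling of $\varphi$. Differentiating the kernel and using $\mathbb E\Gamma=0$ gives
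$$\mathbb E[J_\ell\mid X,D]=\partial\bar a_\ell(D),\qquad\mathbb E[T_\ell\mid X,D]=\operatorname{div}\bar b_\ell(D).$$
The same computation shows that $\bar a_\ell,\bar b_\ell$ are $C$-Lipschitz.

In every product defining $Q_\ell,P_\ell,H_\ell$, the two factors are independent given $(X,D)$. Hence $\mathcal B_\ell=\mathcal B(\bar a_\ell,\bar b_\ell)$, and (2.2) is (2.1) for two consecutive levels. Comparing $(\bar a_\ell,\bar b_\ell)$ with $(a_y,b_y)$ in Lemma 2.2 gives the bias bound. ∎

### 2.4 The algorithm

Fix $L\ge1$ and set
$$\tau:=2^{-L},\qquad K:=\tau^{-2},\qquad q_\ell:=\delta_\ell/\tau.$$
For $y\in\mathcal Y$, obtain $[y]$ by rounding $y$ to the lattice $(\tau/\sqrt d)\mathbb Z^d$ and projecting onto $\mathcal Y$. Then $\|[y]-y\|\le\tau/2$.

**Algorithm 1.** For $k=0,\dots,K-1$:

1. For every $\ell$ such that $q_\ell$ divides $k$, set $\bar y_\ell=[Y_k]$.
2. For these levels, compute a new estimate $G_\ell$ of $\mathcal B_\ell-\mathcal B_{\ell-1}$. Keep the other estimates.
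3. Set $V_k=\sum_\ell G_\ell$ and $Y_k^+=\Pi_{\mathcal Y}(Y_k-V_k)$.
4. Obtain $Y_{k+1}$ by moving from $Y_k$ toward $Y_k^+$ by the distance $\min\{\tau,\|Y_k^+-Y_k\|\}$.

Return an iterate $\widehat Y$ chosen uniformly from $Y_0,\dots,Y_{K-1}$.

Level $\ell$ thus has $K/q_\ell$ *rounds*, each lasting $q_\ell$ iterations. Its anchor and the anchor of level $\ell-1$ stay fixed during a round. At all times, $\|\bar y_\ell-Y_k\|\le\delta_\ell$. Section 4 specifies the estimates $G_\ell$.

## 3 Stationarity under controlled level errors

**Theorem 3.1 (Convergence).** *Suppose that, at every level, the average of $\mathbb E\|G_\ell-(\mathcal B_\ell-\mathcal B_{\ell-1})\|^2$ over the rounds is at most $C\tau^2$. Then $\mathbb E\|\mathcal M(\widehat Y)\|\le CL\tau$. In particular, $\widehat Y$ is $\varepsilon$-stationary for a choice $\tau\asymp\varepsilon/\log(1/\varepsilon)$.*

*Proof.* Put $e_k=V_k-\nabla\Psi(Y_k)$. Telescoping over the levels and using Lemma 2.4 gives $K^{-1}\sum_k\mathbb E\|e_k\|\le CL\tau$.

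Let $\Delta_k=Y_k-Y_k^+$. The projection inequality gives $\langle V_k,\Delta_k\rangle\ge\|\Delta_k\|^2$. By Proposition 2.3,
$$\begin{aligned}\Psi(Y_{k+1})-\Psi(Y_k)&\le-\min\{\tau,\|\Delta_k\|\}\,\|\Delta_k\|+\tau\|e_k\|+C\tau^2\\&\le-\tau\|\Delta_k\|+\tau\|e_k\|+C\tau^2.\end{aligned}$$
Nonexpansiveness of the projection gives $\|\mathcal M(Y_k)\|\le\|\Delta_k\|+\|e_k\|$. Summing over $k$,
$$\mathbb E\|\mathcal M(\widehat Y)\|\le\frac{\Lambda}{K\tau}+\frac2K\sum_k\mathbb E\|e_k\|+C\tau\le CL\tau.\qquad∎$$

## 4 Complexity analysis

### 4.1 Known noise law

**Theorem 4.1 (Complexity with a known score).** *Under Assumptions 1–4, if $\sigma$ can be evaluated on training pairs, an $\varepsilon$-stationary point can be computed with work $\widetilde O(\varepsilon^{-\max\{3,2+\gamma\}})$.*

*Proof.* Let $G_0$ be the average of $q_0^2$ fresh copies of $Q_0$. For $\ell\ge1$, let $G_\ell$ be the average of $q_\ell^2$ fresh copies of $P_\ell+H_\ell\sigma$. By Lemma 2.4, the mean-square error of each round is at most $C\delta_\ell^2/q_\ell^2=C\tau^2$. Theorem 3.1 applies, and the work is of order
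$$\sum_{\ell=0}^L\frac K{q_\ell}\,q_\ell^2\,\delta_\ell^{-\gamma}=\tau^{-3}\sum_{\ell=0}^L\delta_\ell^{1-\gamma}\le(L+1)\,\tau^{-\max\{3,2+\gamma\}}.\qquad∎\tag{4.1}$$

### 4.2 Unknown noise law

Call level $\ell$ *coarse* if $q_\ell^3>\tau^{-2}$, that is, if $\delta_\ell>\tau^{1/3}$. At such a level, let $G_\ell$ be the average of $\tau^{-2}$ fresh copies of $Q_\ell-Q_{\ell-1}$. Its mean-square error is at most $C\tau^2$.

For each remaining level, draw a *pool* $Z_1,\dots,Z_n$ of $n=dLq_\ell^2$ training pairs before the algorithm starts. Give $(\mathbb R^m)^n$ the norm $\|\phi\|_n^2=n^{-1}\sum_i\|\phi_i\|^2$. The level stores a vector $\phi$, initially zero, which stands in for the unknown vector $\sigma^*:=(\sigma(Z_i))_{i\le n}$. One round proceeds as follows.

1. With fresh perturbations and solves, compute a copy $H^{(i)}$ of $H_\ell$ on each $Z_i$. Define the linear map $\mathsf H\phi:=n^{-1}\sum_iH^{(i)}\phi_i$.
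2. From $q_\ell^3$ fresh samples, compute the average $\widehat P$ of $P_\ell$ and the average $\widehat\lambda$ of $Q_\ell-Q_{\ell-1}-P_\ell$.
3. Report $G_\ell=\widehat P+\mathsf H\phi$, and then update
$$\phi\leftarrow\phi-\alpha\,\mathsf H^*(\mathsf H\phi-\widehat\lambda),\qquad\alpha:=\frac{q_\ell^3\tau^2}{C_H^2\delta_\ell^2}.$$

Let $\lambda$ denote the population mean $\mathbb E[H_\ell\sigma]$ at the current anchors. By (2.2), given the past and $\mathsf H$, the label $\widehat\lambda$ has mean $\lambda$ and variance at most $Cq_\ell^{-3}$. Also $\|\mathsf H\|\le C_H\delta_\ell$, so $\alpha\|\mathsf H\|^2\le1$.

The anchors depend on the pool. The next lemma controls this dependence.

**Lemma 4.2 (Accuracy of the pool).** *In every round, $\mathbb E\|\mathsf H\sigma^*-\lambda\|^2\le C\tau^2$.*

*Proof.* For fixed anchors let $\bar H(Z)=\mathbb E[H_\ell\mid Z]$. Given the past, the $H^{(i)}$ are independent with means $\bar H(Z_i)$. Replacing them by these means changes $\mathsf H\sigma^*$ by at most $C\delta_\ell^2/n$ in mean square.

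We next use a standard maximal inequality. If $f_1,\dots,f_J$ take values in a Euclidean space and $\|f_j\|\le f$, then
$$\mathbb E\max_{j\le J}\Big\|\frac1n\sum_if_j(Z_i)-\mathbb Ef_j\Big\|^2\le\frac{C\log(2J)\,\mathbb Ef^2}{n}.\tag{4.2}$$
To see this, symmetrize with independent signs. Given the data, the Khintchine–Kahane inequality bounds the $L^r$ norm of each signed sum by $C\sqrt r\,(\sum_if(Z_i)^2)^{1/2}$. Bound the maximum by the $\ell^r$ norm and take $r=2+\log J$.

All iterates lie within distance $K\tau=1/\tau$ of $Y_0$. A volume comparison shows that an anchor takes at most $(9\tau^{-2})^d$ values. Apply (4.2) to the functions $\bar H\sigma$ indexed by the possible pairs of anchors, with $f=C_H\delta_\ell\|\sigma\|$. Since $\log(2J)\le CdL$, the resulting bound is $CdL\delta_\ell^2/n=C\tau^2$. ∎

**Theorem 4.3 (Complexity with an unknown score).** *Under Assumptions 1–4, with no access to the noise law beyond training pairs, an $\varepsilon$-stationary point can be computed with work*
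$$\widetilde O\big(\varepsilon^{-(10+\gamma)/3}+d\,\varepsilon^{-\max\{3,2+\gamma\}}\big).$$

*Proof.* Fix a level that is not coarse. In a given round, put $u=\mathsf H\phi-\lambda$ and $\zeta=\mathsf H\sigma^*-\lambda$, so that $\mathsf H(\phi-\sigma^*)=u-\zeta$. Let $\phi^+$ be the updated vector. Expanding the square and averaging over the label gives
$$\begin{aligned}\mathbb E\|\phi^+-\sigma^*\|_n^2-\mathbb E\|\phi-\sigma^*\|_n^2&\le\mathbb E\big[-2\alpha\langle u-\zeta,u\rangle+\alpha\|u\|^2\big]+C\alpha^2C_H^2\delta_\ell^2q_\ell^{-3}\\&\le-\frac\alpha2\mathbb E\|u\|^2+2\alpha\,\mathbb E\|\zeta\|^2+C\alpha\tau^2.\end{aligned}$$

Sum over the $K/q_\ell$ rounds, and use Lemma 4.2 and $\mathbb E\|\sigma^*\|_n^2\le\Lambda^2$. The average of $\mathbb E\|u\|^2$ is at most
$$\frac{2\Lambda^2q_\ell}{\alpha K}+C\tau^2=2\Lambda^2C_H^2\tau^2+C\tau^2.$$
The variance of $\widehat P$ is at most $C\delta_\ell^2q_\ell^{-3}\le C\tau^2$. By (2.2), the hypothesis of Theorem 3.1 holds.

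The pools cost $O(dL)$ times the work in (4.1). The fresh samples cost a constant times
$$\sum_\ell\frac K{q_\ell}\min\{q_\ell^3,\tau^{-2}\}\,\delta_\ell^{-\gamma}=\sum_\ell\min\big\{\tau^{-4}\delta_\ell^{2-\gamma},\ \tau^{-3}\delta_\ell^{-1-\gamma}\big\}.$$
If $\gamma\le2$, each summand is at most its value at $\delta_\ell=\tau^{1/3}$, which is $\tau^{-(10+\gamma)/3}$. If $\gamma\ge2$, it is at most $\tau^{-2-\gamma}$. ∎

### 4.3 Complexity by lower-level solver

In each case below, the error bound after $t$ iterations is assumed uniform in $(y,D)$.

**Gradient descent and FISTA.** A linear rate gives tolerance $e$ in $O(\log(2/e))$ iterations. This is $\gamma=0$ up to a logarithm.

**Total variation.** For denoising with bounded weights, the accelerated dual method has primal error $O(1/t)$ [22]. Hence $\gamma=1$.

**SGD.** Suppose $\mathbb E\|x_t-h\|^2=O(1/t)$, as assumed in [1] for both final and averaged iterates. Make $O(\log(1/\varepsilon))$ independent runs with root-mean-square error $e/9$. Return an output within distance $2e/3$ of a majority of the outputs. By the Chebyshev and Hoeffding inequalities, its error is at most $e$, except with probability bounded by any prescribed power of $\varepsilon$.

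Couple this procedure with a solver that returns $h$ upon failure and so satisfies Assumption 4. There are polynomially many calls and $\mathcal M$ is bounded, so failures are negligible. Both theorems therefore apply with $\gamma=2$.

This proves the last two columns of Table 1.

## 5 Sharpness of the complexity bounds

A *black-box algorithm* knows $\mathcal Y,Y_0,A,g$ and the map $(x,y)\mapsto\nabla_y\mathcal S_y(x)$. It may draw and store training pairs, and call the solver at any adaptively chosen $y\in\mathcal Y$, $D\in\mathbb R^m$ and $e\in(0,1]$. It may be randomized, and all other computation is free. Both algorithms of Section 4 are of this type.

**Theorem 5.1 (Lower bounds).** *Fix $\gamma\ge0$ and let $\varepsilon$ be small. There are families of instances satisfying Assumptions 1–4, with*
$$m=\mu=\|A\|=1,\qquad\Lambda=6,\qquad d=O(\log^2(1/\varepsilon)),$$
*on which every black-box algorithm that returns an $\varepsilon$-stationary point has worst-case work*

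1. *$\widetilde\Omega(\varepsilon^{-\max\{3,2+\gamma\}})$, even if it knows the law of $(X,D)$;*
2. *$\widetilde\Omega(\varepsilon^{-(10+\gamma)/3})$, if it knows the law of $X$ but not the conditional noise law.*

One construction proves both statements. Its parameters are integers $p,n,N\ge1$ and numbers $r,s,\kappa>0$ with
$$1/s\in\{2,3,\dots\},\qquad r\le s,\qquad\kappa\le\min\{s,1/32\},\qquad M:=2^p\le\frac{s}{r^2\kappa}.\tag{5.1}$$
In this section, $c$ and $C$ are absolute constants.

### 5.1 A long chain in low dimension

Take a complete binary tree of height $p$. Leaves have height zero, and the children of $\omega$ are $\omega0$ and $\omega1$.

The variable $\mathbf x\in\mathbb R^d$, where $d=2(p+1)n$, has two blocks in $\mathbb R^n$ for each height $i$. All left children at that height share one block, and all right children share the other. The root counts as a left child. Write $\mathbf x_\omega$ for the block of $\omega$. Let $\mathcal K$ be the set on which every block of height $i$ has norm at most $R_i:=2^{i/2}$.

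Each node has a unit *key* $v_\omega\in\{\pm n^{-1/2}\}^n$. Fix smooth nondecreasing functions with bounded derivatives such that:

- $\iota:\mathbb R\to[-2,2]$ is the identity on $[-3/2,3/2]$;
- $\psi:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/2]$ and equals one on $[3/4,\infty)$;
- $\vartheta:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/3]$ and has $\vartheta'\ge1$ on $[1/2,3/4]$.

For $\omega$ of height $i$, put $z_\omega=\iota(\langle v_\omega,\mathbf x_\omega\rangle/R_i)$, $\psi_\omega=\psi(z_\omega)$ and $\vartheta_\omega=\vartheta(z_\omega)$.

Let $E_0=4$ and $E_i=2E_{i-1}+6R_i$, so that $E_i\le C2^i$. For a leaf, set $I_\omega=2+z_\omega$. At height $i\ge1$, set
$$\begin{aligned}I_\omega={}&(1-\psi_{\omega0})I_{\omega0}+R_{i-1}(\vartheta_{\omega0}+\vartheta_{\omega1})\\&+\psi_{\omega0}\Big[E_{i-1}+(1-\psi_{\omega1})I_{\omega1}+\psi_{\omega1}\big(E_{i-1}+R_i(2+z_\omega)\big)\Big].\end{aligned}\tag{5.2}$$
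Inductively, $0\le I_\omega\le E_i$. The function $I_\omega$ depends only on $z_\omega$, in which it is nondecreasing, and on blocks of smaller height.

**Lemma 5.2 (An ascent direction).** *If $\mathbf x\in\mathcal K$ and $z_\omega<3/4$, some node $\omega'$ in the subtree of $\omega$ satisfies $z_{\omega'}<3/4$ and $\nabla_{\mathbf x_{\omega'}}I_\omega=\lambda v_{\omega'}$ with $\lambda\ge1$.*

*Proof.* For a leaf, take $\omega'=\omega$. Otherwise, distinguish four cases.

- If $z_{\omega0}<1/2$, the second line of (5.2) vanishes nearby. Apply induction to $\omega0$. The $\vartheta$ terms can only increase $\lambda$.
- If $z_{\omega0}\in[1/2,3/4)$, the bracket is at least $E_{i-1}\ge I_{\omega0}$. Hence $\partial I_\omega/\partial z_{\omega0}\ge R_{i-1}$, and we take $\omega'=\omega0$.
- If $z_{\omega0}\ge3/4$ and $z_{\omega1}<3/4$, then $\psi_{\omega0}=1$, and the preceding two arguments apply to $\omega1$.
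- If both children have $z\ge3/4$, then $\partial I_\omega/\partial z_\omega=R_i$, and we take $\omega'=\omega$. ∎

Let $V$ be the root function obtained from (5.2) with every leaf value replaced by $2$. Unrolling the recursion gives
$$I_{\rm root}=V+\sum_{\omega\text{ leaf}}w_\omega z_\omega.$$
Here $w_\omega$ is a product along the path to $\omega$. A left step from $\omega'$ contributes $1-\psi_{\omega'0}$, and a right step contributes $\psi_{\omega'0}(1-\psi_{\omega'1})$.

Given unit vectors $\xi_{\omega j}$ for leaves $\omega$ and $j\le N$, define
$$\Xi_j:=\sum_{\omega\text{ leaf}}w_\omega\,\iota(\langle\xi_{\omega j},\mathbf x_\omega\rangle).$$
On all of $\mathbb R^d$,
$$|V|\le CM,\quad\|\nabla V\|\le C\sqrt M,\quad\|\nabla^2V\|\le Cp,\quad|\Xi_j|+\|\nabla\Xi_j\|+\|\nabla^2\Xi_j\|\le C.\tag{5.3}$$

Indeed, the two coefficients of the child functions in (5.2) are nonnegative and sum to at most one. Their derivatives of order $k\le2$ are $O(R_i^{-k})$, and those of the remaining terms are $O(R_i^{2-k})$. Thus height $i$ adds $O(R_i)$ to the gradient bound for $V$ and $O(1)$ to its Hessian bound. For $\Xi_j$, which is bounded by $2$, it adds $O(R_i^{-1})$ to each.

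### 5.2 The bilevel instances

Choose the keys independently and uniformly. For every leaf $\omega$ and every $j\le N$, obtain $\xi'_{\omega j}$ by flipping each coordinate of $v_\omega$ independently with probability $(1-\kappa)/2$.

For statement 1, put $\eta_j=1$. For statement 2, let the $\eta_j$ be independent uniform signs. In both cases set
$$\xi_{\omega j}=\eta_j\xi'_{\omega j},\qquad\theta_j=\tfrac12\mathbb E\big[\eta_j\mid v,(\xi_{\omega j})_\omega\big].$$
Then $|\theta_j|\le1/2$ and
$$\mathbb E[\theta_j\xi_{\omega j}\mid v]=\tfrac\kappa2v_\omega.\tag{5.4}$$

**The lower level.** Fix a smooth $\chi$ supported in $(-1/2,7)$ and equal to one on $[0,2\pi]$. With $D_j=D-8j$, define
$$\Phi(y,D)=\frac{\|y\|^2+D^2}{4}-\frac{c_0r^2}{p}\sum_{j=1}^N\chi(D_j)\Big[\frac{\kappa D_j}{4s}V(y/r)+\sin(D_j/s)\,\Xi_j(y/r)\Big].\tag{5.5}$$
The summands have disjoint supports in $D$. By (5.1) and (5.3), a small absolute constant $c_0\le1$ ensures two properties:

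- $\frac14\mathrm{Id}\preceq\nabla^2\Phi\preceq\frac34\mathrm{Id}$;
- the terms containing $\Xi_j$ contribute at most $r$ to $\nabla\Phi$ in norm.

Let $\mathcal Y=r\mathcal K$, $Y_0=0$ and $\mathcal X=\mathbb R^d\times\mathbb R$. For $x=(x',x_0)$ put
$$Ax=x_0,\qquad\mathcal S_y(x)=\Phi^*(x)-\tfrac12x_0^2-\langle x',y\rangle,\qquad g(u,X)=u,$$
where $\Phi^*$ is the convex conjugate. Then $\mathcal S_y$ is convex, $F$ is $1$-strongly convex, and $h=\nabla\Phi$. The map $\nabla_y\mathcal S_y(x)=-x'$ is the same for all instances.

**The solver.** A call is *fine* if $e<r$, and the solver then returns $h$. Otherwise it returns the gradient of (5.5) with all $\Xi_j$ deleted. This satisfies Assumption 4.

**The data.** Choose $j$ uniformly and put $X=(0,8j)$. Given $j$, the noise has density
$$\frac{1-\cos w}{2\pi}\big(1+\theta_j\cos(w/s)\big),\qquad0\le w\le2\pi.\tag{5.6}$$
The first factor is a density with Fisher information one, so
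$$\mathbb E|\sigma|^2\le2+\frac{8}{s^2N}\sum_j\theta_j^2.\tag{5.7}$$

Since $\mathbb E[\cos(W/s)\mid j]=\theta_j/2$, we have
$$\Psi(y)=\text{const}-\frac{c_0r^2}{ps}\Big[\frac\kappa4V(y/r)+\frac1{2N}\sum_j\theta_j\Xi_j(y/r)\Big].$$
By (5.1) and (5.3), its oscillation is at most one if $c_0$ is small. By (5.4) and the law of large numbers, as $N\to\infty$ its gradient converges almost surely, uniformly on $\mathcal Y$, to that of
$$\Psi_\infty(y)=-\lambda_0\,r\,I_{\rm root}(y/r),\qquad\lambda_0:=\frac{c_0r\kappa}{4ps}\le r.$$

**Lemma 5.3 (Large residual).** *If $y\in\mathcal Y$ and $z_{\rm root}(y/r)<3/4$, the residual $\mathcal M$ of $\Psi_\infty$ has norm at least $\lambda_0/16$.*

*Proof.* Lemma 5.2 gives a block $u$ of $y$, confined to a ball of radius $\varrho\ge r$, and a unit vector $v$ with $\langle v,u\rangle<3\varrho/4$. The gradient in this block is $-\lambda v$ for some $\lambda\ge\lambda_0$.

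Let $u^+$ be the projection of $u+\lambda v$ onto the ball, and let $t=\|u^+-u\|$. The inequality $\langle u+\lambda v-u^+,\varrho v-u^+\rangle\le0$ yields $\lambda(\varrho/4-t)\le2\varrho t$. Hence $t\ge\min\{\varrho/8,\lambda/16\}\ge\lambda_0/16$. ∎

### 5.3 The cost of finding the keys

We use the following fact twice. Suppose a uniform sign is observed $t$ times independently, each time correctly with probability $(1+\kappa)/2$. If $S$ is the sum of the observations, the posterior mean is $\tanh(S\operatorname{artanh}\kappa)$. Therefore
$$\mathbb E[(\text{posterior mean})^2]\le\min\{1,\,4\kappa^2(t+t^2\kappa^2)\}\le8t\kappa^2.\tag{5.8}$$

Put $\nu=\lfloor\kappa^{-2}/1024\rfloor\ge1$ and $\mathcal W=M\nu r^{-\gamma}$.

**Lemma 5.4 (Slow progress).** *Suppose that $n\ge C\log(2\mathcal W)$ and $N\ge10\mathcal W^2$. If an algorithm always uses work less than $\mathcal W$, its output satisfies $z_{\rm root}\le1/4$ with probability at least $0.8$ over the instance and the run.*

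*Proof.* *Step 1: the training pairs.* Generate them in advance, replacing $\theta_j$ by $\eta_j/2$ in (5.6). Given $(v,\xi)$, the $\eta_j$ are independent with means $2\theta_j$. The replacement therefore leaves the joint law of the instance and the pairs unchanged when the sampled indices are distinct. Its total variation cost is at most $\mathcal W^2/N\le0.1$.

After the replacement, the pairs, the signs $\eta_j$ and the algorithm's random seed are independent of $(v,\xi')$. Condition on all three.

*Step 2: a simulated run.* Regard the output as one last call. A call belongs to *phase $t$* if the number of preceding fine calls lies in $[(t-1)\nu,t\nu)$. Fine calls cost at least $r^{-\gamma}$, so $t\le M$.

Order the nodes in post-order: left subtree, right subtree, then the node itself. Let $\omega_t$ be the $t$-th leaf. In phase $t$, call the nodes preceding $\omega_t$ *old* and all others *new*. The root is always new.

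In the simulated run, answer each call with $\psi_\omega$ and $\vartheta_\omega$ set to zero for all new nodes. This has two consequences.

- The key of a new internal node $\omega$ disappears from (5.2). Its remaining occurrence is multiplied by $\psi_{\omega1}$, and $\omega1$ is new because it immediately precedes $\omega$.
- Every leaf $\omega$ after $\omega_t$ has $w_\omega=0$. If $\omega'$ is their last common ancestor, $w_\omega$ contains the factor $\psi_{\omega'0}$, and $\omega'0$ is new.

Thus an answer depends only on the variables of old nodes and, for a fine call, on at most one vector $\xi'_{\omega_tj}$. The simulated and true runs agree as long as each query has $z_\omega\le1/4$ for every new node.

*Step 3: the runs agree.* Fix $t$. Given $v_{\omega_t}$, the vectors $\xi'_{\omega_tj}$ are independent and identically distributed. We may therefore supply those first read during phase $t$ from a list of $\nu$ copies drawn in advance. All simulated queries up to the end of this phase are functions of that list and of the old variables.

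Condition on these quantities. Every new key other than $v_{\omega_t}$ is uniform. The coordinates of $v_{\omega_t}$ are independent with means $\beta_i/\sqrt n$. Unconditionally, the $\beta_i$ are independent, and (5.8) gives $\mathbb E\beta_i^2\le1/128$. By Hoeffding's inequality, the posterior mean of $v_{\omega_t}$ has norm at most $1/8$, except with probability $e^{-cn}$.

Outside this exception, a second application of Hoeffding's inequality shows that a given query has $z_\omega>1/4$ for a given new node with probability at most $e^{-n/128}$. There are $M$ phases, fewer than $2M$ nodes and at most $\mathcal W+1$ calls. Since $M\le\mathcal W$, a union bound makes the total failure probability at most $0.1$. ∎

### 5.4 Choice of parameters

*Proof of Theorem 5.1.* Let $\bar\varepsilon=C_1\varepsilon\log(1/\varepsilon)$ and $n=\lceil C_2\log(1/\varepsilon)\rceil$. Here $C_1$ is a large absolute constant, and $C_2$ is large depending on $\gamma$. Use the following parameters, with $M$ the largest power of two not exceeding the listed value.

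| Noise law | $s$ | $r$ | $\kappa$ | Bound on $M$ | Order of $\mathcal W$ |
|---|---|---|---|---|---|
| known | $1/2$ | $1/2$ | $\bar\varepsilon$ | $1/\kappa$ | $\bar\varepsilon^{-3}$ |
| known | $1/2$ | $16\bar\varepsilon$ | $1/32$ | $r^{-2}$ | $\bar\varepsilon^{-2-\gamma}$ |
| unknown | $1/\lfloor\bar\varepsilon^{-1/3}\rfloor$ | $s$ | $s^3$ | $s^{-4}/n$ | $\bar\varepsilon^{-(10+\gamma)/3}/n$ |

In each row, (5.1) holds, $r\kappa/s\ge\bar\varepsilon$, and $p\le2\log_2(1/\varepsilon)$. Hence $\lambda_0>40\varepsilon$ and $d=O(\log^2(1/\varepsilon))$.

In the first two rows, $\theta_j=1/2$. The data law is then common to all instances, and (5.7) is at most $10$.

In the third row, given the keys, the vectors $(\xi_{\omega j})_\omega$ provide $Mn$ noisy observations of $\eta_j$. By (5.8),
$$\mathbb E[\theta_j^2\mid v]\le2Mn\kappa^2\le2s^2.$$
Thus (5.7) has an almost sure limit of at most $18$ as $N\to\infty$.

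Choose $N\ge10\mathcal W^2$ so large that, with probability at least $0.9$, the instance satisfies Assumptions 1–4 and $\sup_{\mathcal Y}\|\nabla\Psi-\nabla\Psi_\infty\|\le\lambda_0/80$. These instances form the family. On all other instances, stop the algorithm before its work reaches $\mathcal W$.

Suppose its work on the family is always less than $\mathcal W$. By Lemmas 5.3 and 5.4, with probability at least $0.7$ the instance belongs to the family and $\|\mathcal M(\widehat Y)\|\ge\lambda_0/20$. Some member of the family therefore has $\mathbb E\|\mathcal M(\widehat Y)\|\ge\lambda_0/40>\varepsilon$, a contradiction. ∎

## 6 Conclusion

The optimal accuracy exponent for (BLP) is $\max\{3,2+\gamma\}$ with a known noise law and $\max\{(10+\gamma)/3,2+\gamma\}$ with an unknown one. Knowing the noise law lowers the exponent exactly when the solver is faster than SGD, that is, when $\gamma<2$.

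The results have three limitations. The lower bounds treat the solver as a black box, so they do not cover methods that use its internal structure or warm starts. The lower bound for unknown noise uses a signal-dependent law, and signal-independent noise may be easier. Finally, we have not optimized the polynomial dependence on the data dimension $m$, and we do not know whether the factor $d$ in Theorem 4.3 is necessary.

## Appendix A. Omitted proof for Section 2

*Proof of Lemma 2.1.* Let $h=h(y,D)$ and $h'=h(y',D')$. By Assumption 1, the function $f=F(\cdot,y,D)-F(\cdot,y',D')$ is Lipschitz on $\mathcal C$ with constant $\Lambda\|y-y'\|+\|A\|\|D-D'\|$. Adding the quadratic growth inequalities at the two minimizers gives
$$\mu\|h-h'\|^2\le f(h')-f(h).$$
Hence $h$ is Lipschitz, and so are $a_y$ and $b_y$.

Write $z=(y,D)$, $z'=(y',D')$ and $\phi_x(z)=\langle Ax,D\rangle-\frac12\|Ax\|^2-\mathcal S_y(x)$. Since $\Phi=\max_x\phi_x$,
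$$\phi_h(z')-\phi_h(z)\le\Phi(z')-\Phi(z)\le\phi_{h'}(z')-\phi_{h'}(z).$$
Both outer expressions equal $\langle(a_y(D),Ah),z'-z\rangle+O(\|z'-z\|^2)$. This proves the gradient formula. ∎
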